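\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\cq}{\mathcal{Q}}
\newcommand{\calr}{\mathcal{R}}
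\newcommand{\cw}{\mathcal{W}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{A Speed Limit for Implicit Regularization in a ReLU Neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vardi and Shamir proved that gradient flow on a single ReLU neuron with the square loss has no nontrivial implicit regularizer. This leaves open whether another optimizer, or another parameterization of the weights, has one. We show that only a slow method can have a regularizer that determines its limit. We consider datasets with condition number $\kappa$, on which gradient descent converges to a zero-loss solution at the rate $e^{-t/(2\kappa)}$. Let $\calr$ be \emph{any} function of the weights that singles out one zero-loss solution on each of these datasets. It need not be convex, continuous or measurable. We prove that in dimension $\poly(\kappa,t)$, every first-order method, even a randomized one designed for $\calr$, is in the worst case at relative distance $\Omega(\min\{1,\sqrt{\kappa}/t\})$ from that solution after $t$ gradient evaluations. The $\ell_2$ norm attains this bound, so up to a constant it is the cheapest of all regularizers. For faster methods we also rule out regularizers with ties in high dimension: all norms and quasi-norms, and, if the method stays in the span of its gradients, all functions that are nonconstant away from the origin.
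\end{abstract}

\section{Introduction}

When many parameter vectors fit a training set, the training algorithm decides which one is learned. The usual way to describe this decision is by an \emph{implicit regularizer}: a function $\calr$ such that the algorithm converges to a minimizer of $\calr$ among the zero-loss solutions. In linear regression, gradient descent from the origin minimizes the $\ell_2$ norm, and other parameterizations of the same predictors lead to other regularizers \citep{woodworth20,azulay21}.

\citet{vs21} showed that this description fails for one ReLU neuron. Every implicit regularizer of gradient flow is constant away from the origin, although the norm of the limit is within a factor of $2$ of the minimum. Their proof computes particular trajectories of gradient flow. One may therefore hope that the failure belongs to this algorithm, and that momentum, adaptive step sizes, a schedule of weight decay or a reparameterization would bring back some regularizer.

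We determine how far their impossibility result extends. The deciding property turns out to be the \emph{rate of convergence}, and the threshold is $\Theta(\sqrt{\kappa}/t)$, where $\kappa$ is a condition number of the data and $t$ counts gradient evaluations. Our results are the following.
\begin{itemize}
\item Let $\calr$ be an arbitrary function with a unique minimizer among the zero-loss solutions of each dataset. In high dimension, no first-order method approaches this minimizer faster than $\sqrt{\kappa}/t$ (Theorem~\ref{thm:main}). The method may be randomized and may know $\calr$. The hard datasets are easy to fit: plain gradient descent converges on all of them at the rate $e^{-t/(2\kappa)}$.
\item The bound is tight in both $\kappa$ and $t$, since the minimum-norm solution can be computed at the rate $O(\sqrt{\kappa}/t)$ (Theorem~\ref{thm:upper}).
\item The definition used by \citet{vs21} allows $\calr$ to have several minimizers. With this definition, their conclusion that $\calr$ is constant holds in high dimension for every method that beats the threshold and stays in the span of its gradients (Theorem~\ref{thm:trivial}). Without the span assumption, $\calr$ still cannot be a norm, a quasi-norm or a coercive convex function (Theorem~\ref{thm:norms}).
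\end{itemize}

Thus, for constant $\kappa$, computing some zero-loss solution of at most twice the minimum norm to accuracy $\epsilon$ takes $O(\log(1/\epsilon))$ gradients. Computing the solution preferred by a fixed regularizer takes $\Omega(1/\epsilon)$, whichever regularizer is chosen. There is no such gap for linear regression, or for activations whose derivative lies between two positive constants, where gradient descent converges linearly to the minimum-norm solution \citep{oymak19}.

The proof has two parts. We first build a well-conditioned polyhedron whose shortest vectors encode the $2$-coloring of long paths, and show that first-order methods are too local to find them. We then use concentration of measure to show that any regularizer, however irregular, prefers these vectors in a suitable projection.

\subsection*{Related Work}

The closest work is \citet{vs21}. Further limitations of data-independent regularizers were proved by \citet{zhang22} for small nonlinear networks, by \citet{razin20} for matrix factorization, and by \citet{dauber20} for stochastic convex optimization. \citet{lai26} showed that on high-dimensional random data, gradient descent on a ReLU neuron ends close to the minimum-norm solution, but not at it. These works analyze particular algorithms, while our bounds hold for all first-order methods.

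Minimizing one convex function over the minimizers of another is known as simple bilevel optimization. \citet{zhang24} proved lower bounds for zero-respecting methods in this setting. They choose both objectives adversarially and do not assume an error bound. Here the outer objective is arbitrary and is given to the method, and the inner problem can be solved at a linear rate. Under an error bound, \citet{chen24} analyzed accelerated penalty methods with warm starts. Theorem~\ref{thm:upper} adapts that known approach, and we include it to show that our lower bound is tight.

Several tools come from earlier work. Hiding a chain by a rotation goes back to \citet{ny83}; see \citet{ws17} for randomized methods. We reveal a random rotation one vector at a time, as in \citet{lu21}, and \citet{chewi23} give a related reduction for quadratic problems. That a path cannot be $2$-colored locally is classical \citep{linial92}. \citet{guzman15} used almost Euclidean sections to transfer oracle lower bounds between norms.

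\section{Preliminaries}

\textbf{Notations.} We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix. The orthogonal projection of $\bw$ on a subspace $E$ is $\bw_E$. The ReLU function $\sigma(z)=\max\{z,0\}$ acts on vectors entrywise. Following \citet{vs21}, we set $\sigma'(0)=1$. We do not try to optimize constants.

\medskip\noindent
\textbf{Datasets.} A dataset $(X,\by)\in\reals^{n\times d}\times\reals^n$ defines the loss
\[
\cl(\bw)=\tfrac12\norm{\sigma(X\bw)-\by}^2 .
\]
We assume that $\cw=\{\bw:\cl(\bw)=0\}$ is nonempty. This set is a convex polyhedron, and $\bw^*$ denotes its point of minimum norm. For $\kappa\ge1$, the dataset is \emph{$\kappa$-conditioned} if $\norm{X}\le1$ and
\begin{equation}\label{eq:eb}
\dist(\bw,\cw)^2\le2\kappa\,\cl(\bw)\qquad\text{whenever }\norm{\bw-\bw^*}\le\norm{\bw^*}.
\end{equation}
For a linear activation and $\norm X=1$, the best such $\kappa$ is the condition number of $X^\top X$ on its range. Multiplying $\by$ by a positive scalar preserves \eqref{eq:eb}. We denote by $\cd_\kappa$ the class of $\kappa$-conditioned datasets with exactly one positive label. All our lower bounds hold already for this class.

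\medskip\noindent
\textbf{First-order methods.} A first-order method accesses the data only by evaluating $\cl$ and $\nabla\cl$ at points that it chooses adaptively. After $t$ evaluations it reports a vector $\bw(t)$. Its rules are measurable, and may be randomized. This covers the full-batch versions of momentum, Adam, mirror descent and quasi-Newton methods. By the chain rule, it also covers their use with any differentiable parameterization $\bw=g(\theta)$, such as a deep or diagonal linear network placed before the ReLU. It does not cover methods that read individual examples.

\section{Warm up -- two rates of convergence}

We begin with two upper bounds, both based on standard arguments. Let
\[
\Phi(\bw)=\tfrac12\norm{\sigma(X\bw)}^2-\inner{\by,X\bw}.
\]
This function is convex and $1$-smooth, and gradient descent on it is the GLM-tron of \citet{kakade11}. A first-order method can compute its gradient, since
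\begin{equation}\label{eq:sim}
\nabla\Phi(\bw)=X^\top(\sigma(X\bw)-\by)=\nabla\cl(2\bw)-\nabla\cl(\bw)+\nabla\cl(\zero).
\end{equation}
As $\sigma$ is non-decreasing and $1$-Lipschitz, if $\norm X\le1$ then
\begin{equation}\label{eq:mono}
\inner{\nabla\Phi(\bw),\bw-\bv}\ge2\cl(\bw)\ge\norm{\nabla\Phi(\bw)}^2\qquad\text{for all }\bv\in\cw .
\end{equation}
The first bound is a quantitative form of the factor-$2$ theorem of \citet{vs21}.

\begin{theorem}\label{thm:gd}
On every dataset in $\cd_\kappa$, gradient descent on $\cl$ with step size $1$ and $\bw(0)=\zero$ converges to a point $\bw(\infty)\in\cw$. Moreover, $\norm{\bw(\infty)}\le2\norm{\bw^*}$ and
\[
\norm{\bw(t)-\bw(\infty)}\le2e^{-t/(2\kappa)}\norm{\bw^*}.
\]
The same holds for gradient descent on $\Phi$, on every $\kappa$-conditioned dataset.
\end{theorem}
\begin{proof}
Consider first gradient descent on $\Phi$. By \eqref{eq:mono}, for all $\bv\in\cw$,
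\[
\norm{\bw(t+1)-\bv}^2\le\norm{\bw(t)-\bv}^2-2\cl(\bw(t)).
\]
Taking $\bv=\bw^*$ shows that the iterates stay in the ball of \eqref{eq:eb}, which gives the norm bound. Taking $\bv$ to be the point of $\cw$ nearest to $\bw(t)$ shows that each step multiplies the squared distance to $\cw$ by at most $1-1/\kappa$. It also shows that all later iterates are within $2\,\dist(\bw(t),\cw)$ of $\bw(t)$. This gives convergence at the stated rate.

Now let $(\bx_1,y_1)$ be the only example with a positive label. Since $\Phi(\bw(t))\le\Phi(\zero)=0$, we have $\inner{\bx_1,\bw(t)}\ge0$. Hence $\nabla\cl(\bw(t))=\nabla\Phi(\bw(t))$, and the two algorithms coincide.
\end{proof}

The factor $2$ can be removed, at the price of a much slower rate.

\begin{theorem}\label{thm:upper}
There is a deterministic first-order method, independent of $\kappa$, such that on every $\kappa$-conditioned dataset and for all $t\ge1$,
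\[
\norm{\bw(t)-\bw^*}\le\frac{192\sqrt\kappa}{t}\norm{\bw^*}.
\]
\end{theorem}

The method is accelerated gradient descent on $\Phi$ with a decreasing weight decay. The proof is in Appendix~\ref{app:upper}.

\section{No regularizer is easier to minimize than the $\ell_2$ norm}\label{sec:main}

From now on, fix $\kappa\ge10^8$ and an integer $T\ge1$, and let
\[
\epsilon=10^{-8}\min\{1,\sqrt\kappa/T\}.
\]

\begin{theorem}\label{thm:main}
There is $d_0\le\poly(\kappa,T)$ such that the following holds for all $d\ge d_0$. Let $\calr:\reals^d\to\reals$ be any function that has a unique minimizer $\bw_\calr$ on $\cw$ for every dataset in $\cd_\kappa$. Then for every first-order method there is a dataset in $\cd_\kappa$ on which, with probability at least $0.9$,
\[
\norm{\bw(T)-\bw_\calr}>\epsilon\norm{\bw^*}.
\]
\end{theorem}

Call a method \emph{$T$-fast} if on every dataset in $\cd_\kappa$ it converges almost surely to a point $\bw(\infty)\in\cw$, and $\norm{\bw(T)-\bw(\infty)}\le\epsilon\norm{\bw^*}$ with probability at least $1/2$. This only asks the method to approach its own limit. A method that does so at a dimension-free rate $o(1/t)$ is $T$-fast for all large $T$. By Theorem~\ref{thm:gd}, gradient descent is $T$-fast for some $T=O(\kappa\log\kappa)$.

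\begin{corollary}\label{cor:main}
If $d\ge d_0$ and a method is $T$-fast, then there is no $\calr:\reals^d\to\reals$ such that on every dataset in $\cd_\kappa$, the limit $\bw(\infty)$ is almost surely the unique minimizer of $\calr$ on $\cw$.
\end{corollary}

Our datasets encode systems of linear inequalities. Call a feasible system $A\bu\le\bb$ with solution set $\cp$ \emph{$H$-regular} if $\dist(\bu,\cp)\le H\norm{\sigma(A\bu-\bb)}$ for all $\bu$. Write $\bw=(w_0,\bu)\in\reals\times\reals^{d-1}$ and $\be_0=(1,\zero)$. The \emph{dataset of the system} consists of the examples
\[
(\be_0,1),\qquad(-\be_0,0),\qquad\big((-b_i,\ba_i),0\big)\ \text{ for each row $\ba_i$ of $A$},
\]
with all inputs and labels divided by $10$. Its zero-loss set is $\{1\}\times\cp$.

\begin{lemma}\label{lem:encode}
If the system is $H$-regular with $H\ge1$, $\norm A\le4$ and $\norm\bb\le8$, then its dataset is in $\cd_\kappa$ whenever $\sqrt\kappa\ge200H$.
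\end{lemma}
\begin{proof}
We have $\norm X^2\le(2+64+16)/100\le1$. Fix $\bw$ and let $\rho=10\sqrt{2\cl(\bw)}$. Then $|w_0-1|\le|\sigma(w_0)-1|+\sigma(-w_0)\le2\rho$, and so $\norm{\sigma(A\bu-\bb)}\le\rho+8|w_0-1|\le17\rho$. Hence $\dist(\bw,\cw)\le19H\rho$.
\end{proof}

\subsection{A polyhedron whose shortest vectors are hard to find}

Let $m=\lfloor\sqrt\kappa/10^4\rfloor$, $\delta=\frac1{80}\min\{1,m/T\}$ and $\eta=\delta^2/16$. Note that $\epsilon\le\delta/15$.

\begin{proposition}\label{prop:hard}
There are $k\le\poly(\kappa,T)$, a number $\zeta\in[1/\poly(\kappa,T),1]$, and a polyhedron $\cp=\{\bu\in\reals^k:A\bu\le\bb\}$ with the following properties.
\begin{enumerate}
\item The system is $3m$-regular, $\norm A\le3$ and $\norm\bb\le3$.
\item $\cp$ contains a unit vector $\bz$, and the closed ball of radius $\zeta$ around $(1+\eta)\bz$.
\item Let $U\in O(k)$ be uniformly random, and let $f_U(\beta,\bu)=\frac12\norm{\sigma(AU^\top\bu-\beta\bb)}^2$. Suppose that a randomized algorithm evaluates $f_U$ and $\nabla f_U$ at $T$ points. Then with probability at least $0.9$, its output is at distance more than $\delta$ from every vector in $U\cp$ of norm at most $1+\eta$.
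\end{enumerate}
\end{proposition}
\begin{proof}[Proof sketch (for complete proof see Appendix~\ref{app:hard})]
Consider the constraints $a_p+a_{p+1}\ge2$ on a path with an odd number $K$ of vertices. A violated constraint is repaired by raising one variable, which hurts no other constraint. So the system is regular with a constant that does not depend on $K$. However, its shortest solution is $a_p=1+(-1)^p/K$, which reveals the $2$-coloring of the path.

A gradient evaluation moves information by one edge. We show that under a random rotation, an algorithm can only combine such local operations with Gaussian noise, using $O(T^2)$ real coefficients. When there are many copies of the path, no choice of these coefficients colors the middle of most copies correctly. To obtain the dependence on $\kappa$, we stretch every vertex into a block of $m$ almost equal variables.
\end{proof}

We use the proposition in the following form. Let $E\perp\be_0$ be a $k$-dimensional subspace of $\reals^d$, which we identify with $\reals^k$.

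\begin{corollary}\label{cor:hard}
Consider datasets indexed by $U\in O(k)$ whose losses are $\cl_0(\bw)+\frac1{100}f_U(aw_0,\bw_E)$, where $\cl_0$ and $a$ do not depend on $U$. For every first-order method and every $\gamma>0$ there is $U$ such that with probability at least $0.9$,
\[
\norm{\bw(T)-\bv}>\gamma\delta\qquad\text{for all $\bv\in\reals^d$ with $\bv_E\in\gamma U\cp$ and $\norm{\bv_E}\le\gamma(1+\eta)$}.
\]
\end{corollary}
\begin{proof}
Simulate the method using the oracle for $f_U$, and output $\bw(T)_E/\gamma$. Apply part (3) of the proposition, and fix a value of $U$ by averaging.
\end{proof}

\subsection{From short vectors to an arbitrary $\calr$}

It remains to choose $E$ and $\gamma$ so that the minimizer of $\calr$ has a short projection on $E$, for all $U$ at once. For a bounded set $S$, let
\[
h_S(\bv)=\sup\big(\{0\}\cup\{\inner{\bv,\bs}:\bs\in S\}\big).
\]
If $S$ lies in the ball of radius $L$ around the origin then $h_S$ is $L$-Lipschitz, however irregular $S$ is. We use two classical facts about an $L$-Lipschitz function on the unit sphere of $\reals^n$ \citep[Chapter 2]{ms86}. There is a universal constant $C$ such that for $\xi\in(0,1)$:
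\begin{itemize}
\item (L\'evy) If $n\ge C/\xi^2$, then the function is within $L\xi$ of its mean on more than half of the sphere.
\item (Milman) If $n\ge Ck/\xi^3$, then it is within $L\xi$ of its mean on the whole unit sphere of some $k$-dimensional subspace.
\end{itemize}

\begin{lemma}\label{lem:dense}
Let $r>0$ and $\xi\in(0,1)$, and suppose that $(1-\xi)r<h_S\le r$ on the unit sphere of a subspace $E$. Then $\norm{\bs_E}\le r$ for all $\bs\in S$. Moreover, for every $\bp\in E$ of norm $r$ there is $\bs\in S$ with $\norm{\bs_E-\bp}\le r\sqrt{2\xi}$.
\end{lemma}
\begin{proof}
The first claim follows from $h_S\le r$. For the second, choose $\bs\in S$ with $\inner{\bp,\bs}>(1-\xi)r^2$. Then $\norm{\bs_E-\bp}^2\le2r^2-2(1-\xi)r^2$.
\end{proof}

The sublevel sets of $\calr$ need not be bounded. We therefore add to our systems the $2(d-1)$ inequalities $\pm u_j\le5/\sqrt{d-1}$. They define a cube $\cq\subseteq\reals^{d-1}$, all of whose points have norm at most $5$. The function $h_\cq(\bv)=5\norm\bv_1/\sqrt{d-1}$ has mean at least $5\sqrt{2/\pi}>3.9$ on the unit sphere. By Milman's theorem, there is a subspace $F\subseteq\reals^{d-1}$ of dimension $\Omega(d)$ with $h_\cq\ge3$ on its unit sphere. The next lemma shows that the cube does not spoil regularity. Its proof follows an argument of \citet{robinson75}.

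\begin{lemma}\label{lem:cube}
Let $E\subseteq F$ be a subspace. Let $\cp'\subseteq E$ be given by an $H$-regular system, and contain a point of norm at most $2$. Then the combined system ``$\bu\in\cq$ and $\bu_E\in\cp'$'' is feasible and $(10H+11)$-regular.
\end{lemma}
\begin{proof}
The projection of $\cq$ on $E$ is compact and convex, so it contains the ball of radius $3$. This gives feasibility. Let $\bp\in\cp'$ have norm at most $2$. Suppose that $\bu\in\cq$ and $\bu_E+\rho\bv\in\cp'$, where $\rho\ge0$ and $\bv\in E$ is a unit vector. Choose $\bq\in\cq$ with $\bq_E=\bp+\bv$, and let $\bu'=(\bu+\rho\bq)/(1+\rho)$. Then $\bu'\in\cq$, and $\bu'_E$ is a convex combination of $\bu_E+\rho\bv$ and $\bp$. So $\bu'$ is feasible, and $\norm{\bu'-\bu}\le10\rho$.

For a general $\bu$, first project on $\cq$. This bounds the distance to the feasible set by $11\,\dist(\bu,\cq)+10\,\dist(\bu_E,\cp')$. The lemma follows since the system of the cube is $1$-regular.
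\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\bu\in\cq$ we abbreviate $\calr(1,\bu)$ to $\calr(\bu)$. For $S\subseteq\cq$, let $\omega(S)$ be the mean of $h_S$ on the unit sphere of $F$. Let $\xi=\zeta^2/8$. We choose $d_0$ so that $\dim F\ge C'k/\xi^3$ for a large universal constant $C'$. Then $d_0\le\poly(\kappa,T)$.

\medskip\noindent
\emph{Step 1: choosing a level of $\calr$.} Let $\bv\in F$ be a unit vector. By Lemmas~\ref{lem:encode} and~\ref{lem:cube}, the dataset of the system ``$\bu\in\cq$ and $\inner{\bv,\bu}\ge1$'' is in $\cd_\kappa$. Hence $\calr$ attains its minimum over this system, at a point $\ba_\bv$. Define
\[
\mu(\bv)=\inf\{\calr(\bu):\bu\in\cq,\ \inner{\bv,\bu}>1\}.
\]
Since $h_\cq(\bv)\ge3$, we have $\calr(\ba_\bv)\le\mu(\bv)<\infty$. Every set $\{\mu<c\}$ is a union of open caps, so $\mu$ is measurable. Let $c$ be a median of $\mu$ on the unit sphere of $F$, and let
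\[
S^-=\{\bu\in\cq:\calr(\bu)<c\},\qquad S^+=\{\bu\in\cq:\calr(\bu)\le c\}.
\]
If $\mu(\bv)\ge c$ then $h_{S^-}(\bv)\le1$. If $\mu(\bv)\le c$ then $\ba_\bv\in S^+$, and so $h_{S^+}(\bv)\ge1$. Each of these holds on at least half of the sphere. By L\'evy's theorem, $\omega(S^-)\le1.1$ and $\omega(S^+)\ge0.9$.

\medskip\noindent
\emph{Step 2: a set that traps the minimizer.} Add to $S^-$, one at a time, the points of a countable dense subset of $S^+$. Adding $\bs$ increases $\omega$ by at most the mean of $|\inner{\bv,\bs}|$, which is at most $5/\sqrt{\dim F}\le0.1$. By monotone convergence, the values of $\omega$ tend to $\omega(S^+)$. Hence there is a set $S$ with
\[
S^-\subseteq S\subseteq S^+\qquad\text{and}\qquad0.8\le\omega(S)\le1.1 .
\]
This set has the following property:
\begin{equation}\label{eq:trap}
\text{if $B\subseteq\cq$ meets $S$, and $\calr$ has a unique minimizer on $B$, then the minimizer is in $S$.}
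\end{equation}
Indeed, let $\bs\in B\cap S$. Either the minimizer is $\bs$, or its value is smaller than $\calr(\bs)\le c$, in which case it is in $S^-$.

\medskip\noindent
\emph{Step 3: a projection in which $S$ is round.} By Milman's theorem, there is a $k$-dimensional subspace $E\subseteq F$ with $|h_S-\omega(S)|\le\xi/4$ on its unit sphere. Thus Lemma~\ref{lem:dense} applies with $r=\omega(S)+\xi/4\in[0.8,1.2]$. Let $\gamma=r/(1+\eta)\in[0.4,1.2]$, and for $U\in O(k)$ let
\[
B_U=\{\bu\in\cq:AU^\top\bu_E\le\gamma\bb\}=\{\bu\in\cq:\bu_E\in\gamma U\cp\}.
\]
By Lemma~\ref{lem:cube} this system is $41m$-regular. Its matrix has squared norm at most $9+2$, and its right-hand side has squared norm at most $9\gamma^2+50\le64$. By Lemma~\ref{lem:encode}, its dataset is in $\cd_\kappa$.

The vector $\gamma(1+\eta)U\bz$ has norm $r$. By Lemma~\ref{lem:dense}, it is within $r\sqrt{2\xi}\le\gamma\zeta$ of $\bs_E$ for some $\bs\in S$. By part (2) of Proposition~\ref{prop:hard}, we have $\bs\in B_U$. Now \eqref{eq:trap} shows that the minimizer of $\calr$ on $B_U$ is in $S$. By Lemma~\ref{lem:dense} again,
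\[
\norm{(\bw_\calr)_E}\le r=\gamma(1+\eta).
\]
This holds for every $U$, and $E,\gamma$ do not depend on $U$. Corollary~\ref{cor:hard} therefore gives $U$ for which $\norm{\bw(T)-\bw_\calr}>\gamma\delta$ with probability at least $0.9$. Finally, $\norm{\bw^*}\le\sqrt{26}<6$, so $\gamma\delta\ge\delta\norm{\bw^*}/15\ge\epsilon\norm{\bw^*}$.
\end{proof}

\begin{remark}
The dimension has to grow with $T$, since in a fixed dimension cutting-plane methods converge linearly. In contrast, the result of \citet{vs21} for gradient flow holds already for $d=3$.
\end{remark}

\section{Regularizers with ties}

We now drop uniqueness. Say that $\calr:\reals^d\to\reals$ is an \emph{implicit regularizer} of a method if on every dataset in $\cd_\kappa$, the limit $\bw(\infty)$ is almost surely one of the minimizers of $\calr$ on $\cw$.

Some assumption is needed to rule out such functions. A method can test whether a fixed point $\bp$ has zero loss, return it if so, and otherwise run gradient descent. It converges linearly, and the indicator of $\reals^d\setminus\{\bp\}$ is a nonconstant implicit regularizer. We give one theorem with an assumption on the method, and one with an assumption on $\calr$.

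Both use the dataset of the system $AU^\top\bu_E\le\bb$, with the labels multiplied by $\gamma>0$. We denote it by $D(U,\gamma)$. It is in $\cd_\kappa$ by Lemma~\ref{lem:encode}, and its zero-loss set is
\[
\{\bw:w_0=\gamma,\ \bw_E\in\gamma U\cp\}.
\]
Hence $\norm{\bw^*_E}\le\gamma$, and $\norm{\bw^*}=\nu\gamma$ for some $\nu\in[1,\sqrt2]$ that does not depend on $U$ or $\gamma$.

\subsection{For methods that stay in the span of their gradients, $\calr$ is constant}

We need the span condition only for datasets with one example.

\begin{theorem}\label{thm:trivial}
Let $d\ge d_0$. Consider a $T$-fast method whose limit on each single example $(\bx,y)$, with $\norm\bx=1$ and $y>0$, is almost surely a multiple of $\bx$. Then each of its implicit regularizers is constant on $\reals^d\setminus\{\zero\}$.
\end{theorem}
\begin{proof}
We first show that
\begin{equation}\label{eq:incr}
0<\norm\bv<\norm{\bv'}\quad\Longrightarrow\quad\calr(\bv)\le\calr(\bv').
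\end{equation}
As in \citet{vs21}, we chain orthogonal steps. The single example $(\bv/\norm\bv,\norm\bv)$ is $1$-conditioned, and the limit on it must be $\bv$. So $\calr(\bv)\le\calr(\bv+\bp)$ for all $\bp\perp\bv$. Such a step can turn a vector by any angle $\varphi<\pi/2$, and it then multiplies the norm by $1/\cos\varphi$. Let $\psi$ be the angle between $\bv$ and $\bv'$. With $n$ steps of angle $\psi/n$ we reach the direction of $\bv'$, and multiply the norm by $\cos(\psi/n)^{-n}$. For large $n$ this factor is less than $\norm{\bv'}/\norm\bv$. Two more steps, by opposite angles, adjust the norm and reach $\bv'$. This proves \eqref{eq:incr}.

Now fix $r>0$, let $\gamma=r/\nu$, and take any $k$-dimensional $E\perp\be_0$. By Corollary~\ref{cor:hard}, on some $D(U,\gamma)$ we have $\norm{\bw(T)-\bw^*}>\delta r/\sqrt2$ with probability at least $0.9$. Since the method is $T$-fast, with positive probability its limit is a minimizer $\bw$ of $\calr$ on $\cw$ with $\norm{\bw-\bw^*}\ge\delta r/2$. As $\bw^*$ is the projection of $\zero$ on $\cw$,
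\[
\norm\bw^2\ge\norm{\bw^*}^2+\norm{\bw-\bw^*}^2\ge(1+\delta^2/4)r^2 .
\]
By \eqref{eq:incr}, every $\bv$ with $r<\norm\bv<r\sqrt{1+\delta^2/4}$ satisfies
\[
\calr(\bw^*)\le\calr(\bv)\le\calr(\bw)\le\calr(\bw^*).
\]
Since $r$ was arbitrary, $\calr$ is locally constant on the connected set $\reals^d\setminus\{\zero\}$.
\end{proof}

\subsection{For general methods, $\calr$ is not a norm or a quasi-norm}

Recall that $\calr$ is \emph{coercive} if its sublevel sets are bounded.

\begin{theorem}\label{thm:norms}
There is $d_1=d_1(\kappa,T)$ such that the following holds for all $d\ge d_1$. Let $\calr:\reals^d\to\reals$ be coercive, and either quasi-convex or non-decreasing along rays from the origin. Then $\calr$ is not an implicit regularizer of any $T$-fast method.
\end{theorem}
\begin{proof}
Let $\rho=\sqrt{1+(1+\eta)^2}$. The set
\[
\Omega=\{\lambda(1,\bu):\lambda>1,\ \bu\in\mathrm{int}\,\cp\}\subseteq\reals^{k+1}
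\]
is open. Since $(1+\eta/2)\bz\in\mathrm{int}\,\cp$, it contains a point $(p_0,\bp)$ of norm $\rho$. Fix $\xi\in(0,1)$ such that $\Omega$ contains the closed ball of radius $\rho\sqrt{2\xi}$ around this point. This choice depends only on $\kappa$ and $T$.

Let $S$ be a sublevel set of $\calr$ that contains $\zero$, the standard basis vectors and their negatives. Then $S$ is bounded and star-shaped around $\zero$, and $h_S(\bv)+h_S(-\bv)$ is a norm. Dvoretzky's theorem \citep{ms86} states that for every $n$, if $d$ is large enough in terms of $n$, then any norm on $\reals^d$ lies between $a\norm\bv$ and $2a\norm\bv$ on some $n$-dimensional subspace, for some $a>0$. On this subspace $h_S$ is $2a$-Lipschitz, since it is sublinear and nonnegative. Its mean on the unit sphere is at least $a/2$. Taking $n$ large in terms of $k$ and $\xi$, Milman's theorem gives $r>0$ and a $(k+1)$-dimensional subspace $E'$ with $(1-\xi)r<h_S\le r$ on its unit sphere. Choose orthonormal coordinates in which $E'=\spn(\be_0)\oplus E$, and let $\gamma=r/\rho$.

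Fix $U$. By Lemma~\ref{lem:dense}, there is $\bs\in S$ whose projection on $E'$ is within $r\sqrt{2\xi}$ of $\gamma(p_0,U\bp)$. By the choice of $\xi$, this projection equals $\gamma\lambda(1,U\bu)$ for some $\lambda>1$ and $\bu\in\cp$. Thus $\bs/\lambda$ has zero loss on $D(U,\gamma)$, and it is in $S$.

Suppose that $\calr$ is an implicit regularizer of the method. Then on $D(U,\gamma)$ we have $\bw(\infty)\in S$ almost surely, so $\norm{\bw(\infty)_{E'}}\le\gamma\rho$. Since $w_0(\infty)=\gamma$, this gives $\norm{\bw(\infty)_E}\le\gamma(1+\eta)$. By Corollary~\ref{cor:hard}, for some $U$ we have $\norm{\bw(T)-\bw(\infty)}>\gamma\delta>\epsilon\norm{\bw^*}$ with probability at least $0.9$. So the method is not $T$-fast.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Anthony and Bartlett(1999)]{ab99}
M.~Anthony and P.~Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

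\bibitem[Azulay et~al.(2021)]{azulay21}
S.~Azulay, E.~Moroshko, M.~S. Nacson, B.~Woodworth, N.~Srebro, A.~Globerson, and D.~Soudry. On the implicit bias of initialization shape: Beyond infinitesimal mirror descent. \emph{ICML}, 2021.

\bibitem[Beck and Teboulle(2009)]{bt09}
A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sciences}, 2009.

\bibitem[Chen et~al.(2024)]{chen24}
P.~Chen, X.~Shi, R.~Jiang, and J.~Wang. Penalty-based methods for simple bilevel optimization under H\"olderian error bounds. arXiv:2402.02155, 2024.

\bibitem[Chewi et~al.(2023)]{chewi23}
S.~Chewi, J.~de~Dios~Pont, J.~Li, C.~Lu, and S.~Narayanan. Query lower bounds for log-concave sampling. \emph{FOCS}, 2023.

\bibitem[Dauber et~al.(2020)]{dauber20}
A.~Dauber, M.~Feder, T.~Koren, and R.~Livni. Can implicit bias explain generalization? Stochastic convex optimization as a case study. \emph{NeurIPS}, 2020.

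\bibitem[Guzm\'an and Nemirovski(2015)]{guzman15}
C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 2015.

\bibitem[Kakade et~al.(2011)]{kakade11}
S.~Kakade, A.~T. Kalai, V.~Kanade, and O.~Shamir. Efficient learning of generalized linear and single index models with isotonic regression. \emph{NeurIPS}, 2011.

\bibitem[Lai et~al.(2026)]{lai26}
K.-W. Lai, G.~Wang, M.~Tao, and V.~Muthukumar. How does the ReLU activation affect the implicit bias of gradient descent on high-dimensional neural network regression? arXiv:2603.04895, 2026.

\bibitem[Linial(1992)]{linial92}
N.~Linial. Locality in distributed graph algorithms. \emph{SIAM J. Computing}, 1992.

\bibitem[Lu(2021)]{lu21}
Y.~M. Lu. Householder Dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. \emph{IEEE Trans. Information Theory}, 2021.

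\bibitem[Milman and Schechtman(1986)]{ms86}
V.~Milman and G.~Schechtman. \emph{Asymptotic Theory of Finite Dimensional Normed Spaces}. Springer, 1986.

\bibitem[Nemirovski and Yudin(1983)]{ny83}
A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Oymak and Soltanolkotabi(2019)]{oymak19}
S.~Oymak and M.~Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? \emph{ICML}, 2019.

\bibitem[Razin and Cohen(2020)]{razin20}
N.~Razin and N.~Cohen. Implicit regularization in deep learning may not be explainable by norms. \emph{NeurIPS}, 2020.

\bibitem[Robinson(1975)]{robinson75}
S.~M. Robinson. An application of error bounds for convex programming in a linear space. \emph{SIAM J. Control}, 1975.

\bibitem[Vardi and Shamir(2021)]{vs21}
G.~Vardi and O.~Shamir. Implicit regularization in ReLU networks with the square loss. \emph{COLT}, 2021. arXiv:2012.05156.

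\bibitem[Vershynin(2018)]{vershynin18}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Woodworth and Srebro(2017)]{ws17}
B.~Woodworth and N.~Srebro. Lower bound for randomized first order convex optimization. arXiv:1709.03594, 2017.

\bibitem[Woodworth et~al.(2020)]{woodworth20}
B.~Woodworth, S.~Gunasekar, J.~D. Lee, E.~Moroshko, P.~Savarese, I.~Golan, D.~Soudry, and N.~Srebro. Kernel and rich regimes in overparametrized models. \emph{COLT}, 2020.

\bibitem[Zhang et~al.(2022)]{zhang22}
L.~Zhang, Z.-Q.~J. Xu, T.~Luo, and Y.~Zhang. Limitation of characterizing implicit regularization by data-independent functions. arXiv:2201.12198, 2022.

\bibitem[Zhang et~al.(2024)]{zhang24}
H.~Zhang, L.~Chen, J.~Xu, and J.~Zhang. Functionally constrained algorithm solves convex simple bilevel problems. arXiv:2409.06530, 2024.

\end{thebibliography}

\appendix

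\section{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

Let $\ell=\lceil T/m\rceil$, $K=4\ell+1$ and $N=mK$. Let $M=O(T^5)$ be an integer that we choose in Section~\ref{app:three}, and let $k=MN$. We write $\bu\in\reals^k$ as $M$ \emph{copies} $\bu^1,\ldots,\bu^M\in\reals^N$. Each copy is divided into $K$ consecutive \emph{blocks} of length $m$. For $\tau\ge0$, define $\cp_\tau$ by the following inequalities, for every copy $i$ and every $1\le j<N$:
\begin{align}
\pm(u^i_j-u^i_{j+1})&\le\tau&&\text{if $m$ does not divide $j$,}\label{eq:in}\\
-u^i_j-u^i_{j+1}&\le-2&&\text{if $m$ divides $j$.}\label{eq:link}
\end{align}
We call the inequalities \eqref{eq:link} \emph{links}. Let $\bz$ be the vector that equals $1+(-1)^p/K$ on the $p$-th block of every copy. It is in $\cp_0$, and
\[
\norm\bz^2=MN(1-K^{-2})\in[0.96MN,MN].
\]
We take $\tau=\eta/(4m)$ and $\cp=\cp_\tau/\norm\bz$. The unit vector in the proposition is $\bz/\norm\bz$. We work with $\cp_\tau$ throughout this appendix, and $A\bu\le\bb$ denotes its system. Dividing $\bb$ by $\norm\bz$ preserves regularity, and in part (3) it only rescales $\beta$ and the output.

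\subsection{Proof of parts (1) and (2)}

Each pair $(i,j)$ contributes at most $4((u^i_j)^2+(u^i_{j+1})^2)$ to $\norm{A\bu}^2$, so $\norm A^2\le8$. Also, $\norm\bb^2\le4M(K-1)+2\tau^2MN\le5\norm\bz^2$.

\begin{lemma}\label{lem:regular}
For every $\tau\ge0$, the system \eqref{eq:in}--\eqref{eq:link} is $3m$-regular.
\end{lemma}
\begin{proof}
Let $\br=\sigma(A\bu-\bb)$, and let $\br_B$ be its part that corresponds to the inequalities \eqref{eq:in} inside a block $B$. In each block, keep the first coordinate and clip the successive differences to $[-\tau,\tau]$. Every coordinate of $B$ moves by at most $\norm{\br_B}_1\le\sqrt m\norm{\br_B}$. Hence $\bu$ moves by at most $m\norm\br$. Now \eqref{eq:in} holds, and the vector of violations of the links has norm at most $(1+\sqrt m)\norm\br\le2\sqrt m\norm\br$.

Next, for each link, add its violation to all coordinates of the block on its left. This preserves \eqref{eq:in}, repairs the link, and hurts no other link. The total movement in this step is at most $2m\norm\br$.
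\end{proof}

This proves part (1). At the point $(1+\eta)\bz$, every inequality has slack at least $\min\{\tau,2\eta\}=\tau$. The rows of $A$ have norm $\sqrt2$, so $\cp_\tau$ contains the ball of radius $\tau/2$ around this point. This proves part (2), with $\zeta=\tau/(2\norm\bz)$.

\subsection{Short feasible vectors are close to $\bz$}

\begin{lemma}\label{lem:short}
If $\bu\in\cp_\tau$ and $\norm\bu\le(1+\eta)\norm\bz$, then $\norm{\bu-\bz}\le\delta\norm\bz$.
\end{lemma}
\begin{proof}
For $0\le p\le K$, let $\alpha_p=p/K$ if $p$ is even, and $\alpha_p=1-p/K$ if $p$ is odd. Then $\alpha_p\ge0$, $\alpha_0=\alpha_K=0$, and $\alpha_{p-1}+\alpha_p=1+(-1)^p/K$. Let $\bv\in\cp_0$, and let $a_p$ be its value on the $p$-th block of copy $i$. Then
\[
\inner{\bz^i,\bv^i}=m\sum_{p=1}^{K-1}\alpha_p(a_p+a_{p+1})\ge2m\sum_{p=1}^{K-1}\alpha_p,
\]
with equality for $\bv=\bz$. Hence $\inner{\bz,\bv}\ge\norm\bz^2$, and so $\norm{\bv-\bz}^2\le\norm\bv^2-\norm\bz^2$.

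By Lemma~\ref{lem:regular} for $\cp_0$, there is $\bv\in\cp_0$ with $\norm{\bu-\bv}\le3m\tau\sqrt{MN}\le\eta\norm\bz$. Then $\norm\bv\le(1+2\eta)\norm\bz$, which gives $\norm{\bv-\bz}^2\le8\eta\norm\bz^2$. Therefore $\norm{\bu-\bz}\le4\sqrt\eta\norm\bz=\delta\norm\bz$.
\end{proof}

\subsection{What an algorithm can do under a random rotation}

Let $f=f_I$, so that $f_U(\beta,\bu)=f(\beta,U^\top\bu)$. Denote the queries of the algorithm by $(\beta_t,\bu_t)$ for $t\le T$, and its output by $\bu_{T+1}$. Let $\bq_t=U^\top\bu_t$.

\begin{lemma}\label{lem:couple}
On an extension of the probability space there are independent standard Gaussian vectors $\bg_1,\ldots,\bg_{T+1}\in\reals^k$ such that almost surely, for all $t\le T+1$,
\[
\bq_t\in\spn\big(\{\bg_s:s\le t\}\cup\{\nabla_\bu f(\beta_s,\bq_s):s<t\}\big).
\]
\end{lemma}
\begin{proof}
We first reveal the randomness of the algorithm, and then reveal $U$ on a growing subspace $V$, starting from $V=\{\zero\}$. We maintain the invariant that, given everything revealed so far, $U$ is uniform among the orthogonal maps with the revealed restriction to $V$. The invariant is preserved when we reveal the image or the preimage of a vector that is determined by the past.

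At step $t$, the query is determined by the past. We have $\dim V\le2T<k$. Choose, as a function of the past, a unit vector $\bv\perp UV$ such that $\bu_t\in UV+\spn(\bv)$. Given the past, $U^\top\bv$ is uniform on the unit sphere of $V^\perp$. Using fresh randomness, draw a $\chi$-distributed scalar $\chi$ with $\dim V^\perp$ degrees of freedom, and a standard Gaussian vector $\bg'$ in $V$. Then
\[
\bg_t=\chi U^\top\bv+\bg'
\]
is standard Gaussian given the past, and hence independent of $\bg_1,\ldots,\bg_{t-1}$. Reveal $U^\top\bv$ and $\bg_t$, and replace $V$ by $V+\spn(\bg_t)=V+\spn(U^\top\bv)$. Now $\bq_t$ is known and lies in $V$.

If $t\le T$, also reveal $U\nabla_\bu f(\beta_t,\bq_t)$, and add $\nabla_\bu f(\beta_t,\bq_t)$ to $V$. The answer of the oracle consists of this image and of two scalars that depend only on $(\beta_t,\bq_t)$. So the next query is again determined by the past.
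\end{proof}

\subsection{Proof of part (3)}\label{app:three}

The function $f$ is a sum over the copies. Hence the $i$-th copy of $\nabla_\bu f(\beta,\bu)$ is $\Gamma(\beta,\bu^i)$, for a piecewise linear map $\Gamma$ that does not depend on $i$. For $1<j<N$, the entry $\Gamma(\beta,\bv)_j$ is a function of $(\beta,v_{j-1},v_j,v_{j+1})$, and this function depends only on $j\bmod m$.

Let $\theta$ be a list of real numbers $(a_{ts}),(b_{ts}),(\beta_s)$ with indices at most $T+1$. For $G=(G_1,\ldots,G_{T+1})\in(\reals^N)^{T+1}$, define recursively
\[
\bp_t=\sum_{s\le t}a_{ts}G_s+\sum_{s<t}b_{ts}\Gamma(\beta_s,\bp_s),\qquad\Psi_\theta(G)=\bp_{T+1}.
\]
Let $G^i=(\bg_1^i,\ldots,\bg_{T+1}^i)$. These $M$ arrays are independent and standard Gaussian. By Lemma~\ref{lem:couple}, almost surely there is $\theta$ such that
\begin{equation}\label{eq:local}
\bq_{T+1}^i=\Psi_\theta(G^i)\qquad\text{for all }i\le M .
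\end{equation}
This $\theta$ may depend on the Gaussians in any way, so we prove a bound that holds for all $\theta$ simultaneously.

Let $J=\{\ell m+1,\ldots,3\ell m\}$. This set consists of $2\ell$ whole blocks, and $T<j\le N-T$ for all $j\in J$. Write $z_j$ for the $j$-th entry of a copy of $\bz$, and let
\[
Z_{j,\theta}=\{G:|\Psi_\theta(G)_j-z_j|\ge1/K\}.
\]

\emph{A fixed $\theta$.} For $j\in J$, the entry $\Psi_\theta(G)_j$ depends only on the entries of $G$ at positions $j-T,\ldots,j+T$. Its computation uses $\Gamma$ only at positions strictly between $1$ and $N$. So it is a function of this window that depends only on $\theta$ and on $j\bmod m$. If $j,j+m\in J$ and $G$ is standard Gaussian, it follows that $\Psi_\theta(G)_j$ and $\Psi_\theta(G)_{j+m}$ have the same distribution. Since $|z_j-z_{j+m}|=2/K$, the open intervals of radius $1/K$ around $z_j$ and $z_{j+m}$ are disjoint. Hence $\Pr(Z_{j,\theta})+\Pr(Z_{j+m,\theta})\ge1$. Partitioning $J$ into such pairs, we get
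\begin{equation}\label{eq:half}
\frac1{|J|}\sum_{j\in J}\Pr(Z_{j,\theta})\ge\frac12\qquad\text{for every }\theta .
\end{equation}

\emph{All $\theta$ at once.} We use two standard results. The first is due to Goldberg and Jerrum: if a class of sets has $p$ real parameters, and membership is decided by $s$ arithmetic operations and comparisons, then its VC dimension is $O(ps)$ \citep[Theorem 8.4]{ab99}. The second is that for a class of VC dimension $v$ and $M$ independent samples, the expected supremum of the difference between empirical and true probabilities is $O(\sqrt{v/M})$ \citep[Theorem 8.3.23]{vershynin18}. Our classes are semialgebraic, so these suprema are measurable.

For a fixed $j$, the class $\{Z_{j,\theta}\}_\theta$ has $O(T^2)$ parameters. Membership is decided by computing $O(T^2)$ entries of the vectors $\bp_t$, each with $O(T)$ operations. So its VC dimension is $O(T^5)$. Let
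\[
\Delta_j=\sup_\theta\Big|\frac1M\,\#\{i:G^i\in Z_{j,\theta}\}-\Pr(Z_{j,\theta})\Big|,
\]
and choose $M=O(T^5)$ such that $\mathbb{E}\Delta_j\le1/40$ for all $j\in J$. By Markov's inequality, with probability at least $0.9$ the average of $\Delta_j$ over $J$ is at most $1/4$.

On this event, \eqref{eq:local} and \eqref{eq:half} show that at least $M|J|/4\ge MN/10$ entries of $\bq_{T+1}-\bz$ have absolute value at least $1/K$. Since $\norm\bz^2\le MN$ and $K\le9\max\{1,T/m\}$,
\[
\norm{\bu_{T+1}-U\bz}=\norm{\bq_{T+1}-\bz}\ge\frac{\norm\bz}{4K}\ge\frac{\min\{1,m/T\}}{36}\norm\bz>2\delta\norm\bz .
\]
Together with Lemma~\ref{lem:short}, this proves part (3). \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Here $\kappa\ge1$ is arbitrary. Let $B=\norm{\bw^*}$. For $j\ge1$, let $\lambda_j=4^{-j}$, and let $\bv_j$ be the minimizer of $\Phi_j=\Phi+\frac{\lambda_j}2\norm\cdot^2$.

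\begin{lemma}\label{lem:path}
$\norm{\bv_j-\bw^*}\le2^{-j-1}\sqrt\kappa B$.
\end{lemma}
\begin{proof}
We omit the index $j$. Since $\nabla\Phi(\bv)=-\lambda\bv$, inequality \eqref{eq:mono} gives
\[
\lambda\norm{\bv-\bw^*}^2\le-2\cl(\bv)-\lambda\inner{\bw^*,\bv-\bw^*}.
\]
In particular $\norm{\bv-\bw^*}\le B$, so \eqref{eq:eb} applies at $\bv$. Let $\rho=\dist(\bv,\cw)$. Since $\inner{\bw^*,\bw-\bw^*}\ge0$ for all $\bw\in\cw$, we have $-\inner{\bw^*,\bv-\bw^*}\le B\rho$. Hence
\[
\lambda\norm{\bv-\bw^*}^2\le-\rho^2/\kappa+\lambda B\rho\le\kappa\lambda^2B^2/4 .\qedhere
\]
\end{proof}

Let $\bu_0=\zero$. In stage $j$, the method obtains $\bu_j$ by running $n_j=12\cdot2^j$ steps of accelerated gradient descent on $\Phi_j$, starting from $\bu_{j-1}$. For an $L$-smooth convex function, $n$ such steps from distance $\rho$ of a minimizer give a suboptimality of at most $2L\rho^2/n^2$ \citep[Theorem 4.4]{bt09}. Since $\Phi_j$ is $2$-smooth and $\lambda_j$-strongly convex,
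\[
\norm{\bu_j-\bv_j}^2\le\frac{8}{\lambda_jn_j^2}\norm{\bu_{j-1}-\bv_j}^2\le\frac1{16}\norm{\bu_{j-1}-\bv_j}^2 .
\]
With Lemma~\ref{lem:path}, this gives
\[
\norm{\bu_j-\bw^*}\le\tfrac14\norm{\bu_{j-1}-\bw^*}+\tfrac58\,2^{-j}\sqrt\kappa B .
\]
By induction, $\norm{\bu_j-\bw^*}\le2^{1-j}\sqrt\kappa B$ for all $j\ge0$.

The method reports the result of its last completed stage. By \eqref{eq:sim}, the first $j$ stages use at most $1+2\sum_{i\le j}n_i\le48\cdot2^j$ evaluations. So if $\bw(t)=\bu_j$ then $t<96\cdot2^j$, and $\norm{\bw(t)-\bw^*}\le192\sqrt\kappa B/t$. \qed

\end{document}
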